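\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{braket}
\usepackage{cite}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\Ent}{\mathop{\mathrm{Ent}}\nolimits}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Entanglement capacity and the coupling cost of gapped ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{indented}
\item[]
\end{indented}

\begin{abstract}
We ask how strongly two finite quantum systems must be coupled for a given pure state to be their unique ground state with unit gap. The Hamiltonian inside each system is unrestricted, and the coupling is measured by the sum of the norms of its product terms. For every state, we determine the minimal coupling by a classical variational problem, up to an error no larger than the largest Schmidt probability. The minimal coupling is asymptotically equal to the entanglement capacity divided by a universal constant $\kappa_*\approx2.1289$ in two cases: tensor powers of a state with non-lattice entanglement spectrum, and random fermionic Gaussian states at fixed subsystem fraction and filling. This gives the volume-law coefficient $\pi^2/8-1$ an operational meaning. We also determine, for every state and up to universal constants, the number of unit Ising bonds that must cross the cut when local isometries, an auxiliary entangled state and an arbitrarily small error are allowed. It is the squared exponential width of the entanglement spectrum.
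\end{abstract}

\vspace{2pc}
\noindent{\it Keywords}: entanglement capacity, fermionic Gaussian states, area law, parent Hamiltonian, Poincar\'e inequality, quantum expanders

\maketitle

\section{Introduction}
Entanglement capacity, the variance of the entanglement spectrum, was introduced in~\cite{YQ10} and studied systematically in~\cite{Boer19}, where evidence for an area law was found in conformal field theories. It separates the main models of generic states. For Haar random states its mean stays bounded~\cite{Boer19,Okuyama21,Wei23}. For random fermionic Gaussian states it is extensive, with coefficient $\pi^2/8-1$ at an equal bipartition, and this was proposed as a signature of integrability~\cite{BNP21}. Huang and Wei~\cite{HW23} computed the exact mean with and without a particle number constraint and found this same coefficient in both ensembles. These results raise the question of what physical resource the coefficient counts. In entanglement manipulation the capacity enters through its square root, which controls second-order corrections and communication costs~\cite{HW03,HL04,KH13}.

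A related question is what a spectral gap implies about entanglement. The entropy obeys an area law in one dimension~\cite{Hastings07}, and a proof for the square lattice has been announced~\cite{OAI26}. Without geometry the entropy area law fails, since a single bond can hold a maximally entangled state of any rank~\cite{AHL14}, although it is restored by an adiabatic path~\cite{Kim25}. The work closest to ours is that of Anshu, Harrow and Soleimanifar~\cite{AHS22}. For a gap $\Delta$ and a cut crossed by $|\partial A|$ terms, they bound the smoothed spread of the entanglement spectrum, up to logarithms, by $|\partial A|/\Delta$ on general graphs and by $\sqrt{|\partial A|/\Delta}$ on lattices. Such bounds are necessary conditions. They do not say which spectra occur, or at what cost.

In this work, we compute that cost, allowing arbitrary Hamiltonians inside the two subsystems. We first reduce the minimal coupling across the cut, for an arbitrary state, to a Poincar\'e inequality for its Schmidt probabilities. We then solve this problem asymptotically for all tensor powers, and for fermionic Gaussian states whose limiting mode distribution is not purely atomic. Apart from an explicit correction for lattice spectra, the answer is the capacity divided by a universal constant. A random Gaussian state on $m+m$ modes thus needs a coupling of about $0.1098\,m$, whereas a Haar random state, which has more entropy, needs at most $2+o(1)$. Finally, we count two-qubit bonds across the cut. When local isometries, an auxiliary state and an arbitrarily small error are allowed, exponential concentration of the spectrum on the scale $\sqrt{|\partial A|}$ is necessary and, up to constants, sufficient. The necessary conditions follow from a short gap--variance argument of a familiar type~\cite{HNO04,KAAV17}, and we claim no priority for their order of magnitude. To our knowledge, the matching constructions and the exact asymptotic cost are new.

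Section~\ref{sec:main} defines the two costs and states the results as propositions~\ref{prop1}--\ref{prop3}, with the application to random states in corollary~\ref{cor1}. Section~\ref{sec:proofs} contains the proofs. The published results that they use are stated as (F1)--(F7) in appendix~A.

\section{Problem formulation and main results}\label{sec:main}
\subsection{Problem formulation}
All Hilbert spaces are finite dimensional. The letter $c$ denotes a positive universal constant, which may change from line to line.

\subsection*{-- Entanglement spectrum}
Write a pure state of subsystems $A$ and $B$ in Schmidt form,
\begin{equation}
\ket{\psi}=\sum_{i=1}^{d}\sqrt{\lambda_i}\ket{ii},\qquad \lambda_i>0,\qquad \lambda_{\max}=\max_i\lambda_i .
\end{equation}
Expectations and variances of functions of $i$ are taken with the probabilities $\lambda_i$. With $K_i=-\ln\lambda_i$, the entropy, the capacity and the exponential width of the spectrum are
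\begin{equation}
\fl S=\E[K],\qquad C=\Var K,\qquad \tau=\inf\left\{t>0:\E\big[\rme^{|K-S|/t}\big]\leq2\right\}.
\end{equation}

For a pure fermionic Gaussian state with $m$ modes in $A$ and $n\geq m$ modes in $B$, the $\lambda_i$ are the nonzero products $\prod_{k=1}^m(1\pm x_k)/2$. Here $\pm\imath x_k$, with $x_k\in[-1,1]$, are the eigenvalues of the Majorana covariance matrix restricted to $A$~\cite{BHK21,HW23}. Hence $K$ is a sum of $m$ independent two-valued variables, and
\begin{equation}\label{eq:u}
\fl C=\sum_{k=1}^m u(x_k),\qquad u(x)=\frac{1-x^2}{4}\,\epsilon(x)^2,\qquad \epsilon(x)=\ln\frac{1+x}{1-x}.
\end{equation}
Modes with $x_k=\pm1$ are unentangled, and $u(\pm1)=0$. We identify the Fock space with $\mathcal{H}_A\otimes\mathcal{H}_B$ by the Jordan--Wigner map that lists the modes of $A$ first, and we impose no superselection rule on the operators below.

\subsection*{-- Coupling cost}
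The strength of an interaction $V$ is the projective tensor norm
\begin{equation}\label{eq:norm}
\|V\|_{\otimes}=\inf\Big\{\sum_\mu\|a_\mu\|\,\|b_\mu\|:V=\sum_\mu a_\mu\otimes b_\mu\Big\},
\end{equation}
where $a_\mu$, $b_\mu$ are arbitrary operators and $\|\cdot\|$ is the operator norm. The \emph{coupling cost} $\cJ(\psi)$ is the infimum of $\|V\|_\otimes$ over all Hermitian $H_A$, $H_B$, $V$ such that
\begin{equation}\label{eq:H}
H=H_A\otimes\I+\I\otimes H_B+V
\end{equation}
has $\psi$ as its unique ground state, with gap at least $1$. There is no restriction on the norm or the locality of $H_A$ and $H_B$.

\subsection*{-- Bond number}
The second cost is a literal area. Let each subsystem contain $b$ distinguished qubits with Pauli operators $Z_1,\dots,Z_b$, and let
\begin{equation}\label{eq:ising}
V=\sum_{e=1}^{b}Z_e\otimes Z_e .
\end{equation}
The \emph{bond number} $\cB(\psi)$ is the least $b$ with the following property. There are a bipartite pure state $\phi$ and local isometries $W_A$, $W_B$ such that $(W_A\otimes W_B)(\psi\otimes\phi)$ is a limit of unique ground states of Hamiltonians~\eref{eq:H} with interaction~\eref{eq:ising} and gap at least $1$.

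\subsection{Main results}
A \emph{weight} is a symmetric $d\times d$ matrix $w$ with nonnegative entries and zero diagonal. For a real function $F$ of $i$, put
\begin{equation}
\fl |w|=\max_i\sum_jw_{ij},\qquad \cE_w(F)=\frac12\sum_{i,j}w_{ij}\sqrt{\lambda_i\lambda_j}\,(F_i-F_j)^2 .
\end{equation}
We call $w$ \emph{admissible} if $\Var F\leq\cE_w(F)$ for all $F$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(\psi)=\min\{|w|:w~\mathrm{admissible}\}.
\end{equation}
This is a semidefinite program, similar to the fastest mixing Markov chain problem~\cite{BDX04}. The weight $w_{ij}=\sqrt{\lambda_i\lambda_j}$, $i\neq j$, is admissible, so that
\begin{equation}\label{eq:trivial}
\Lambda\leq\sqrt{d\lambda_{\max}}.
\end{equation}
Let $G_\psi$ be the additive group generated by the differences $K_i-K_j$, and set
\begin{equation}
\fl \kappa(\omega)=\frac{\omega^2}{2\cosh(\omega/2)},\qquad \kappa_\psi=\sup_{\omega\in G_\psi}\kappa(\omega),\qquad \kappa_*=\max_{\omega\in\mathbb{R}}\kappa(\omega)\approx2.1289 .
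\end{equation}
The maximum is attained at the positive root $\omega_*\approx4.1307$ of $\omega\tanh(\omega/2)=4$. The spectrum is called non-lattice if $G_\psi$ is dense, and then $\kappa_\psi=\kappa_*$.

\begin{proposition}\label{prop1}
For every bipartite pure state,
\begin{equation}\label{eq:prop1a}
\Lambda\leq\cJ\leq\Lambda+\lambda_{\max},
\end{equation}
and
\begin{equation}\label{eq:prop1b}
C\leq\kappa_\psi\Lambda\leq\kappa_*\Lambda,\qquad \tau\leq8\sqrt{1+\Lambda}.
\end{equation}
\end{proposition}

Proposition~\ref{prop1} is proved in section~\ref{sec:one}.

\begin{remark}
The unique ground state of any Hamiltonian~\eref{eq:H} with gap $\Delta$ therefore satisfies
\begin{equation}\label{eq:area}
C\leq\kappa_*\|V\|_\otimes/\Delta .
\end{equation}
An expansion in matrix units shows that a term $h$ acting on a $q$-dimensional factor of $A$ has $\|h\|_\otimes\leq q^2\|h\|$. For bounded few-body terms and bounded local dimension, \eref{eq:area} is thus an area law for the capacity on any graph. By Markov's inequality, the $K_i$ also lie in an interval of length $16\sqrt{1+\|V\|_\otimes/\Delta}\,\ln(2/\delta)$, apart from a set of probability at most $\delta$. This is the square-root bound on the spread that~\cite{AHS22} left open for general graphs.
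\end{remark}

Our central result is that the capacity bound is asymptotically attained.

\begin{proposition}\label{prop2}
(a) For every bipartite pure state with $C(\psi)>0$,
\begin{equation}
\lim_{m\to\infty}\frac{\cJ(\psi^{\otimes m})}{m}=\frac{C(\psi)}{\kappa_\psi}.
\end{equation}
(b) Let $\psi_m$ be pure fermionic Gaussian states with $m$ modes in $A$. Suppose that the empirical distribution of $x_1,\dots,x_m$ converges weakly to a probability measure $\mu$ that is not purely atomic. Then
\begin{equation}
\lim_{m\to\infty}\frac{\cJ(\psi_m)}{m}=\frac{1}{\kappa_*}\lim_{m\to\infty}\frac{C(\psi_m)}{m}=\frac{1}{\kappa_*}\int u\dd\mu .
\end{equation}
\end{proposition}

In particular, the constant in~\eref{eq:area} is optimal. In the excluded case $C(\psi)=0$, one has $\cJ(\psi^{\otimes m})\leq2$ by~\eref{eq:trivial} and~\eref{eq:prop1a}.

\begin{corollary}\label{cor1}
Let $N=m+n\to\infty$ with $m/N\to f\in(0,1/2]$. Draw a Haar distributed fermionic Gaussian state either with $p$ particles, where $p/N\to\nu\in(0,1)$, or without particle number constraint, in which case put $\nu=1/2$. Then, in probability,
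\begin{equation}\label{eq:cor}
\frac{\cJ}{m}\longrightarrow\frac{1}{2\pi f\kappa_*}\int_{y_-}^{y_+}\sqrt{(y_+-y)(y-y_-)}\,\ln^2\frac{y}{1-y}\dd y,
\end{equation}
where $y_\pm=\big(\sqrt{\nu(1-f)}\pm\sqrt{f(1-\nu)}\big)^2$. For $f=\nu=1/2$, the limit is
\begin{equation}
\frac{1}{\kappa_*}\left(\frac{\pi^2}{8}-1\right)\approx0.1098 .
\end{equation}
A Haar random vector in $\mathbb{C}^{2^m}\otimes\mathbb{C}^{2^n}$ has instead $\cJ\leq2+o(1)$ with probability tending to one.
\end{corollary}

Proposition~\ref{prop2} and corollary~\ref{cor1} are proved in section~\ref{sec:asym}, together with the following remark.

\begin{remark}\label{rem2}
The limit is not an artifact of requiring the exact state. In proposition~\ref{prop2}(b), any states with $\|\psi_m'-\psi_m\|\to0$ satisfy $\liminf\cJ(\psi_m')/C(\psi_m)\geq1/\kappa_*$.
\end{remark}

The optimal interactions above involve operators that act on a whole subsystem. The last result shows what can be done with two-qubit bonds.

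\begin{proposition}\label{prop3}
There is a universal constant $c$ such that every bipartite pure state satisfies
\begin{equation}\label{eq:prop3a}
\max\left\{\frac{\tau^2}{64}-1,\frac{C}{\kappa_*}\right\}\leq\cB\leq c\,(1+\tau^2),
\end{equation}
and every pure fermionic Gaussian state with $m$ modes in $A$ satisfies
\begin{equation}\label{eq:prop3b}
C/\kappa_*\leq\cB\leq c\,(1+C+\ln^2m).
\end{equation}
\end{proposition}

The proof is in section~\ref{sec:bond}. For maximally entangled states $\tau=0$, and~\eref{eq:prop3a} reduces to the bounded cut found in~\cite{AHL14}.

\section{Computation of coupling cost and bond number}\label{sec:proofs}
\subsection{Coupling cost of an arbitrary state}\label{sec:one}
The proof of proposition~\ref{prop1} rests on one observation. When compressed to the span of the vectors $\ket{ii}$, the terms $H_A\otimes\I$ and $\I\otimes H_B$ are diagonal, however large they are.

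\subsubsection{From Hamiltonians to weights}
Let $H$ have ground state $\psi$, ground energy $E_0$ and gap at least $1$. Put $M_{ij}=\bra{ii}(H-E_0)\ket{jj}$. For $i\neq j$, we have $M_{ij}=\bra{ii}V\ket{jj}$, and we set $w_{ij}=|M_{ij}|$. The Cauchy--Schwarz inequality gives
\begin{equation}
\sum_j|\bra{i}a\ket{j}\bra{i}b\ket{j}|\leq\|a\|\,\|b\|,
\end{equation}
so $|w|\leq\|V\|_\otimes$. Apply the gap inequality $H-E_0\geq\I-\ket{\psi}\bra{\psi}$ to the vector $\sum_iF_i\sqrt{\lambda_i}\ket{ii}$. Since $M$ is Hermitian and $\sum_jM_{ij}\sqrt{\lambda_j}=0$, we obtain
\begin{equation}\label{eq:gs}
\fl \Var F\leq\sum_{i,j}M_{ij}\sqrt{\lambda_i\lambda_j}F_iF_j=-\frac12\sum_{i,j}M_{ij}\sqrt{\lambda_i\lambda_j}(F_i-F_j)^2\leq\cE_w(F).
\end{equation}
Thus $w$ is admissible and $\Lambda\leq\cJ$.

\subsubsection{From weights to Hamiltonians}
We use the usual correspondence between reversible Markov chains and Hamiltonians~\cite{Henley04}. Let $w$ attain~\eref{eq:Lambda}, and define
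\begin{equation}
D_i=\sum_jw_{ij}\sqrt{\lambda_j/\lambda_i},\qquad M=\mathrm{diag}(D_i)-w .
\end{equation}
The real symmetric matrix $M$ annihilates the vector $\sqrt\lambda=(\sqrt{\lambda_i})_i$. The identity in~\eref{eq:gs} and admissibility give $M\geq\I-\sqrt\lambda\sqrt\lambda^{\,T}$. In particular, $D_i\geq1-\lambda_i$. Put
\begin{equation}
v_i=\Lambda+\lambda_{\max}-\sum_jw_{ij}\geq\lambda_i,\qquad \tilde w=w+\mathrm{diag}(v_i),
\end{equation}
and choose
\begin{equation}
V=-\sum_{i,j}\tilde w_{ij}\ket{ii}\bra{jj},\qquad H_A=H_B=\frac12\sum_i(D_i+v_i)\ket{i}\bra{i}.
\end{equation}
Extend $H_A$ and $H_B$ by the identity on the complements of the Schmidt vectors. The span of the $\ket{ii}$ is invariant under $H$, which acts there as $M$. On its orthogonal complement, $V$ vanishes and $H\geq1$, because $D_i+v_i\geq1$. Hence $\psi$ is the unique ground state and the gap is at least $1$.

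The matrix $\tilde w/(\Lambda+\lambda_{\max})$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. For a permutation $\theta$,
\begin{equation}
\fl \sum_j\ket{\theta(j)\theta(j)}\bra{jj}=2^{-d}\sum_{\xi\in\{\pm1\}^d}a_\xi\otimes a_\xi,\qquad a_\xi=\sum_j\xi_j\ket{\theta(j)}\bra{j},
\end{equation}
and $\|a_\xi\|=1$. Therefore $\|V\|_\otimes\leq\Lambda+\lambda_{\max}$, which proves~\eref{eq:prop1a}.

\subsubsection{Bounds on capacity and width}
Let $w$ attain~\eref{eq:Lambda}. With $\omega=K_i-K_j$, we have $\sqrt{\lambda_i\lambda_j}=(\lambda_i+\lambda_j)/(2\cosh(\omega/2))$. The choice $F=K$ gives
\begin{equation}
C\leq\frac12\sum_{i,j}w_{ij}(\lambda_i+\lambda_j)\,\kappa(K_i-K_j)\leq\kappa_\psi\Lambda .
\end{equation}

For the width, we follow the iteration of Aida and Stroock~\cite{AS94}. Let $\zeta(t)=\E[\rme^{t(K-S)}]$. For $|t|\leq1/4$, take $F_i=\rme^{t(K_i-S)/2}$ and $r_i=\lambda_iF_i^2$. Then
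\begin{equation}
\fl \sqrt{\lambda_i\lambda_j}(F_i-F_j)^2=(r_i+r_j)\frac{2\sinh^2(t\omega/4)}{\cosh((1-t)\omega/2)}\leq2t^2(r_i+r_j).
\end{equation}
Here we used $\sinh^2(t\omega/4)\leq16t^2\sinh^2(\omega/16)$ and $\cosh(3\omega/8)\geq2\sinh^2(3\omega/16)\geq18\sinh^2(\omega/16)$. Admissibility now gives
\begin{equation}
\zeta(t)-\zeta(t/2)^2\leq2\Lambda t^2\zeta(t).
\end{equation}
If also $2\Lambda t^2\leq1/2$, it follows that $\ln\zeta(t)\leq2\ln\zeta(t/2)+4\Lambda t^2$. We iterate this inequality. Since $\zeta'(0)=0$, the term $2^k\ln\zeta(t/2^k)$ tends to zero, and
\begin{equation}\label{eq:mgf}
\zeta(t)\leq\rme^{8\Lambda t^2}\leq2,\qquad |t|\leq\frac{1}{4\sqrt{1+\Lambda}}.
\end{equation}
Finally, $\E[\rme^{t|K-S|/2}]^2\leq\zeta(t)+\zeta(-t)$, so for any $t>0$,
\begin{equation}\label{eq:width}
\zeta(\pm t)\leq2\quad\Longrightarrow\quad\tau\leq2/t .
\end{equation}
This gives $\tau\leq8\sqrt{1+\Lambda}$ and completes the proof of proposition~\ref{prop1}.

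\subsection{Asymptotic coupling cost}\label{sec:asym}
To attain the capacity bound, almost all of the weight must go to transitions that change $K$ by $\pm\omega_*$, and $K$ must be the slowest mode of the resulting chain. We will see that an arbitrarily small fraction of the weight suffices to control the other modes.

\subsubsection{A diffusion limit}
Let $g$ be the standard normal density, and let $\Ent(F^2)=\E[F^2\ln F^2]-\E[F^2]\ln\E[F^2]$.

\begin{lemma}\label{lemma1}
Fix $\eta>0$, $\eta'\in[0,\eta]$ and $r\in\mathbb{Z}^+$. Consider a sequence of states with $\sigma=\sqrt C\to\infty$. Put $h=\eta/\sigma$, and let $\pi_j$ be the probability of the shell $I_j=\{i:j\eta\leq K_i-S<(j+1)\eta\}$. Suppose that
\begin{enumerate}
\item there are weights $w^*$ with $|w^*|=O(\sigma^2)$ and $\Ent(F^2)\leq\cE_{w^*}(F)$ for all $F$;
\item for every $R$, $\pi_j/(hg(jh))\to1$ uniformly over $|jh|\leq R$;
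\item $K_{i'}-K_i\leq(j'-j)\eta+\eta'$ whenever $i\in I_j$ and $i'\in I_{j'}$.
\end{enumerate}
Then $\limsup\Lambda/C\leq\rme^{\eta'/2}/\kappa(r\eta)$.
\end{lemma}

\noindent{\it Proof.} For an integer $l\geq0$, define a weight by
\begin{equation}
\fl w^{(l)}_{ii'}=\frac{\sqrt{\lambda_i\lambda_{i'}}}{\max(\pi_j,\pi_{j'})},\qquad i\in I_j,\quad i'\in I_{j'},\quad |j-j'|=l,\quad i\neq i',
\end{equation}
with all other entries zero. Since $\sqrt{\lambda_i\lambda_{i'}}=\lambda_{i'}\rme^{(K_{i'}-K_i)/2}$, assumption (iii) gives
\begin{equation}\label{eq:rows}
|w^{(l)}|\leq2\rme^{\eta'/2}\cosh(l\eta/2).
\end{equation}
Let $f_j$ be the conditional mean of $F$ on $I_j$, with $f_j=0$ if the shell is empty. A direct computation and Jensen's inequality give, respectively,
\begin{eqnarray}
\cE_{w^{(0)}}(F)=\sum_j\sum_{i\in I_j}\lambda_i(F_i-f_j)^2,\label{eq:E0}\\
\cE_{w^{(l)}}(F)\geq\sum_j\min(\pi_j,\pi_{j+l})(f_{j+l}-f_j)^2,\qquad l\geq1.\label{eq:El}
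\end{eqnarray}
Fix $\delta>0$ and take
\begin{equation}\label{eq:w}
w=\frac{1+\delta}{(rh)^2}\,w^{(r)}+\delta\sigma^2\big(w^{(0)}+w^{(1)}\big)+\delta w^* .
\end{equation}
By~\eref{eq:rows}, $\limsup|w|/\sigma^2\leq\rme^{\eta'/2}/\kappa(r\eta)+O(\delta)$. It is therefore enough to show that $w$ is eventually admissible.

Suppose that it is not. Along a subsequence there are then functions with $\E[F]=0$, $\E[F^2]=1$ and $\cE_w(F)<1$. We use the four terms of~\eref{eq:w} in turn.

First, applying (i) to $1+\varepsilon F$ with $\varepsilon\to0$ shows that $w^*$ is admissible. Hence $\tau=O(\sigma)$ by proposition~\ref{prop1}. The entropy inequality in (F2) gives
\begin{equation}\label{eq:tight}
\E\big[F^2|K-S|\big]\leq\tau\left(\Ent(F^2)+\ln2\right)\leq\tau\left(\delta^{-1}+\ln2\right)=O(\sigma).
\end{equation}
For $R\geq1$, the shells with $|jh|>R$ thus contribute $O(1/R)$ to $\E[F^2]$ and $O(1/\sqrt R)$ to $\E[F]$, uniformly for large $\sigma$.

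Second, the right-hand side of~\eref{eq:E0} is at most $1/(\delta\sigma^2)$, which tends to zero.

Third, let $\varphi$ be the piecewise linear function with $\varphi(jh)=f_j$. We have $\sum_j\pi_jf_j^2\leq1$, and~\eref{eq:El} with $l=1$ gives
\begin{equation}
\sum_j\min(\pi_j,\pi_{j+1})\left(\frac{f_{j+1}-f_j}{h}\right)^2\leq\frac{1}{\delta\eta^2}.
\end{equation}
By (ii), the functions $\varphi$ are bounded in the Sobolev space $H^1([-R,R])$ for each $R$. Along a further subsequence they converge to a function $\varphi_\infty$, uniformly and weakly in $H^1$ on every bounded interval. By the second step and (ii), the contributions of the shells with $|jh|\leq R$ to $\E[F]$ and $\E[F^2]$ converge to $\int_{-R}^R\varphi_\infty g$ and $\int_{-R}^R\varphi_\infty^2g$. Letting $R\to\infty$ and using the first step, we obtain
\begin{equation}\label{eq:moments}
\int\varphi_\infty g\dd y=0,\qquad\int\varphi_\infty^2g\dd y=1 .
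\end{equation}

Fourth, for $jh<y<(j+1)h$,
\begin{equation}
\frac{f_{j+r}-f_j}{rh}=\frac1r\sum_{l=0}^{r-1}\varphi'(y+lh).
\end{equation}
As $h\to0$, the right-hand side converges weakly to $\varphi_\infty'$ in $L^2$ on every bounded interval. Weak lower semicontinuity, (ii) and~\eref{eq:El} with $l=r$ give
\begin{equation}
(1+\delta)\int(\varphi_\infty')^2g\dd y\leq\liminf\cE_w(F)\leq1 .
\end{equation}
Together with~\eref{eq:moments}, this contradicts the Gaussian Poincar\'e inequality in (F2). \hfill$\square$

\subsubsection{Tensor powers and fermionic Gaussian states}
The lower bounds in proposition~\ref{prop2} follow from proposition~\ref{prop1}. Since $\cJ\leq\Lambda+1$, it remains to check the assumptions of lemma~\ref{lemma1}. In both cases $\sigma^2/m$ has a positive limit. In case (b), this is because $u$ is continuous and vanishes only at $0$ and $\pm1$.

For assumption (i), note that $\lambda$ is a product of $m$ distributions. Given a weight $w^k$ for each factor, let $w^*_{ii'}=w^k_{i_ki'_k}$ when the multi-indices differ only in position $k$, and let $w^*_{ii'}=0$ otherwise. Then $|w^*|\leq\sum_k|w^k|$, and $\cE_{w^*}$ is the sum of the forms $\cE_{w^k}$, each averaged over the other coordinates. By the subadditivity of entropy in (F2), it suffices to have $\Ent(F^2)\leq\cE_{w^k}(F)$ on each factor, with $|w^k|$ bounded. In case (a), (F1) shows that a fixed multiple of the weight $\sqrt{\lambda_i\lambda_j}$ works. In case (b), a nontrivial factor has two probabilities $\alpha$ and $1-\alpha$, and (F1) reads
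\begin{equation}
\Ent(F^2)\leq\sqrt{\alpha(1-\alpha)}\,(F_1-F_2)^2 .
\end{equation}
So $w^k_{12}=1$ works for every $\alpha$.

Consider case (a). If $G_\psi=\eta\mathbb{Z}$, then (ii) holds for this $\eta$ by (F3), and (iii) holds with $\eta'=0$. Optimizing over $r$ gives $\limsup\Lambda/C\leq1/\kappa_\psi$. If $G_\psi$ is dense, then (ii) holds for every $\eta$ by (F3), and (iii) holds with $\eta'=\eta$. Taking $\eta=\omega_*/r$ and then $r\to\infty$ gives $\limsup\Lambda/C\leq1/\kappa_*$.

Case (b) follows in the same way once (ii) is known for every $\eta$. The characteristic function $\chi(t)=\E[\rme^{\imath t(K-S)}]$ satisfies
\begin{equation}
\fl |\chi(t)|^2=\prod_{k=1}^m\left(1-t^2\beta(t,x_k)\right),\qquad \beta(t,x)=\frac{1-x^2}{t^2}\sin^2\frac{t\epsilon(x)}{2}.
\end{equation}
The function $\beta$ obeys $0\leq\beta(t,x)\leq u(x)$ and extends continuously to $\mathbb{R}\times[-1,1]$, with $\beta(0,x)=u(x)$. For each $t$ it has only countably many zeros in $x$. As $\mu$ is not purely atomic, $\int\beta(t,x)\dd\mu(x)$ is positive for every $t$. This integral is continuous in $t$, and the averages $m^{-1}\sum_k\beta(t,x_k)$ converge to it uniformly on bounded sets. For each $T$ there is therefore $c_T>0$ such that, for large $m$,
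\begin{equation}\label{eq:char}
|\chi(t)|\leq\rme^{-c_T\sigma^2t^2},\qquad|t|\leq T.
\end{equation}
The summands of $K-S$ have uniformly bounded third absolute moments, because $(1-x^2)|\epsilon(x)|^3$ is bounded. Lyapunov's theorem gives $\chi(t/\sigma)\to\rme^{-t^2/2}$. Let $\vartheta$ be a continuous integrable function whose Fourier transform $\hat\vartheta$ has compact support. By~\eref{eq:char} and dominated convergence,
\begin{equation}
\fl \sigma\,\E[\vartheta(K-S-y)]=\frac{1}{2\pi}\int\hat\vartheta(t/\sigma)\chi(t/\sigma)\rme^{-\imath ty/\sigma}\dd t=g(y/\sigma)\int\vartheta(x)\dd x+o(1),
\end{equation}
uniformly in $y$. Bounding the indicator of $[0,\eta)$ from both sides as in (F4) gives (ii). This completes the proof of proposition~\ref{prop2}.

For remark~\ref{rem2}, arrange the Schmidt probabilities of both states in decreasing order, padding with zeros. The Hoffman--Wielandt inequality for singular values gives
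\begin{equation}
\sum_i\left(\sqrt{\lambda_i'}-\sqrt{\lambda_i}\right)^2\leq\|\psi_m'-\psi_m\|^2\longrightarrow0 .
\end{equation}
Hence $\lambda'-\lambda\to0$ in total variation, and $\ln(\lambda_i'/\lambda_i)\to0$ in $\lambda'$-probability. With $S$ and $\sigma$ those of $\psi_m$, the variable $(-\ln\lambda_i'-S)/\sigma$ is then asymptotically standard normal under $\lambda'$. The variance is lower semicontinuous under weak convergence, so $\liminf C(\psi_m')/\sigma^2\geq1$. Proposition~\ref{prop1} now gives the claim.

\subsubsection{Random states}
Without particle number constraint, the numbers $(1\pm x_k)/2$ are the eigenvalues of a $2m\times2m$ corner of a rank $N$ projection on $\mathbb{C}^{2N}$, conjugated by a Haar orthogonal matrix. With $p$ particles, the $(1+x_k)/2$ may be taken to be the eigenvalues of an $m\times m$ corner of a rank $p$ projection on $\mathbb{C}^N$, conjugated by a Haar unitary matrix~\cite{HW23}.

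By (F5), the empirical distributions converge in probability to a law with a nonzero absolutely continuous part. Every subsequence has a further subsequence along which this convergence is almost sure, and proposition~\ref{prop2}(b) applies along it. Since $u$ is even and $u(2y-1)=y(1-y)\ln^2(y/(1-y))$, we obtain~\eref{eq:cor}. For $f=\nu=1/2$, two derivatives of the beta integral give
\begin{equation}
\frac1\pi\int_0^1\sqrt{y(1-y)}\,\ln^2\frac{y}{1-y}\dd y=\frac{\pi^2}{8}-1,
\end{equation}
in agreement with~\cite{BNP21,HW23}. The bound for Haar random vectors follows from~\eref{eq:trivial}, \eref{eq:prop1a} and the last statement of (F5). This proves corollary~\ref{cor1}.

\subsection{Bond number}\label{sec:bond}
\subsubsection{Lower bounds and Gaussian states}
A ground state with interaction~\eref{eq:ising} and gap at least $1$ has $\Lambda\leq b$. It therefore satisfies $C\leq\kappa_*b$ and, by~\eref{eq:mgf}, $\zeta(\pm t)\leq2$ at $t=1/(4\sqrt{1+b})$. Both $C$ and $\zeta(\pm t)=\rme^{\mp tS}\sum_i\lambda_i^{1\mp t}$ are continuous in the state and invariant under local isometries. The same bounds thus hold for $\psi\otimes\phi$. They hold for $\psi$ as well, because $C$ is additive and nonnegative, while $\zeta$ is multiplicative and at least $1$. With~\eref{eq:width}, this proves the lower bounds in proposition~\ref{prop3}.

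We next deduce~\eref{eq:prop3b} from~\eref{eq:prop3a}. Write $\epsilon_k=|\epsilon(x_k)|$ for the entangled modes. The $k$-th summand of $K-S$ has variance $u(x_k)\leq\epsilon_k^2\rme^{-\epsilon_k}$ and absolute value at most $\epsilon_k$. Taylor's formula gives
\begin{equation}
\ln\zeta(t)\leq\frac{t^2}{2}\sum_ku(x_k)\rme^{|t|\epsilon_k}.
\end{equation}
Let $|t|\leq1/(4+4\ln m)$. A mode with $\epsilon_k\leq4\ln m$ contributes at most $\rme\,u(x_k)$ to the sum. Any other mode contributes at most $\epsilon_k^2\rme^{-3\epsilon_k/4}\leq c\,\rme^{-\epsilon_k/4}\leq c/m$. Hence $\ln\zeta(t)\leq ct^2(1+C)$ in this range, and~\eref{eq:width} gives $\tau^2\leq c(1+C+\ln^2m)$.

It remains to prove the upper bound in~\eref{eq:prop3a}. We smooth the spectrum, characterize the smoothed state by five linear constraints, and realize these constraints with Ising bonds. We work on the spans of the Schmidt vectors.

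\subsubsection{Smoothing the spectrum}
Put $k_i=\lfloor(K_i-S)/\ln2\rfloor$, and let $\psi'$ have Schmidt probabilities $\lambda_i'\propto2^{-k_i}$. Then $1/2\leq\lambda_i'/\lambda_i\leq2$, so
\begin{equation}\label{eq:D}
\psi'=(D\otimes\I)\psi,\qquad\|D\|,\|D^{-1}\|\leq\sqrt2,
\end{equation}
for a diagonal matrix $D$. Let $s=1+2\tau$, and let $\E'$ denote expectation under $\lambda'$. Since $|k_i|\leq|K_i-S|/\ln2+1$ and $s\ln2>\tau$, we have
\begin{equation}\label{eq:eleven}
\E'\big[\rme^{|k|/s}\big]\leq4\rme<11 .
\end{equation}

The auxiliary state has a broad spectrum, in the spirit of embezzling states~\cite{vDH03}. Let $R=1+\max_i|k_i|$. For each integer $|j|\leq2R$, give $\phi$ exactly $\lceil Q2^j\rme^{-|j|/s}\rceil$ Schmidt probabilities proportional to $2^{-j}$. Here $Q$ is so large that each number being rounded is at least $1$. The Schmidt probabilities of $\psi'\otimes\phi$ are then proportional to $2^{-l}$, where the level $l=k+j$ ranges over an integer interval containing $0$. Let $\pi_l$ now denote the total probability of level $l$.

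\begin{lemma}\label{lemma2}
For every complex function $f$ of the level,
\begin{equation}
\Var_\pi f\leq cs^2\sum_l\min(\pi_l,\pi_{l+1})|f_{l+1}-f_l|^2 .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Up to normalization and a factor between $1$ and $2$, $\pi_l$ equals $\rme^{-|l|/s}h_l$, where
\begin{equation}
h_l=\E'\left[\rme^{(|l|-|l-k|)/s}\,\mathbf{1}_{|l-k|\leq2R}\right].
\end{equation}
By~\eref{eq:eleven}, $h_l\leq11$ for all $l$. For $|l|\leq R$ the indicator equals $1$, and Jensen's inequality gives $h_l\geq1/11$. For $l\geq R$ the exponent equals $k/s$, so $h_l$ is nonincreasing. It follows that
\begin{equation}
\pi_{l'}\leq242\,\rme^{-(l'-l)/s}\pi_l,\qquad0\leq l\leq l'.
\end{equation}
For $l\geq1$, the tail $P_l=\sum_{l'\geq l}\pi_{l'}$ is therefore at most $cs\pi_l$, and $\pi_l\leq c\min(\pi_{l-1},\pi_l)$. We may assume that $f_0=0$. Summation by parts gives
\begin{equation}
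\fl \sum_{l\geq1}\pi_l|f_l|^2=\sum_{l\geq1}P_l\left(|f_l|^2-|f_{l-1}|^2\right)\leq cs\sum_{l\geq1}\pi_l|f_l|\,|f_l-f_{l-1}| .
\end{equation}
By the Cauchy--Schwarz inequality, the left-hand side is at most $cs^2\sum_{l\geq1}\pi_l|f_l-f_{l-1}|^2$. The negative levels are treated in the same way, and $\Var_\pi f\leq\sum_l\pi_l|f_l|^2$. \hfill$\square$

\medskip
Relabel the levels as $l=1,\dots,q$, and enlarge $\phi$ by a maximally entangled factor of rank $2^q$. This does not change $\pi$. The reduced density matrix of $\Psi'=\psi'\otimes\phi$ is now
\begin{equation}
\rho=\bigoplus_{l=1}^q\varrho_l\,\I_{d_l},\qquad\varrho_{l+1}=\varrho_l/2,\qquad\pi_l=d_l\varrho_l,
\end{equation}
and every $d_l$ is a positive multiple of $2^q$.

\subsubsection{Five constraints}
Within a level we use quantum expanders, as in~\cite{AHL14}. To remove coherence between levels, we use expanders that are far from equivalent, a notion studied in~\cite{Pisier14}. Let $U^{(d)}_1$, $U^{(d)}_2$ and $\gamma$ be as in (F6), and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm.

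\begin{lemma}\label{lemma3}
If $d\geq2d'$ or $d'\geq2d$, then every $d\times d'$ matrix $M$ satisfies
\begin{equation}
\sum_{\mu=1}^2\big\|U^{(d)}_\mu M-MU^{(d')}_\mu\big\|_2^2\geq\frac\gamma4\|M\|_2^2 .
\end{equation}
\end{lemma}

\noindent{\it Proof.} For unitaries $U$, $U'$, one has $\|UM-MU'\|_2=\|U'M^\dag-M^\dag U\|_2$, so we may assume that $d\geq2d'$. The matrix $P=(MM^\dag)^{1/2}$ has rank at most $d/2$. Hence
\begin{equation}
\|P-(\tr P/d)\I\|_2^2=\|P\|_2^2-(\tr P)^2/d\geq\|M\|_2^2/2 .
\end{equation}
Applying (F7) to $(UM)^\dag$ and $(MU')^\dag$ gives $\|UPU^\dag-P\|_2^2\leq2\|UM-MU'\|_2^2$. The claim follows from (F6) applied to $P$. \hfill$\square$

\medskip
For $\mu=1,2$, define
\begin{equation}
X_\mu=\bigoplus_{l=1}^qU^{(2^l)}_\mu\otimes\I_{d_l/2^l},\qquad X_{2+\mu}=\bigoplus_{l=1}^qU^{(d_l)}_\mu .
\end{equation}
Let $X_5$ map each level $l<q$ into level $l+1$ by a partial isometry of rank $\min(d_l,d_{l+1})$, and let it vanish on level $q$. Put
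\begin{equation}
Y_\mu=\big(\rho^{-1/2}X_\mu\rho^{1/2}\big)^T,\qquad L_\mu=X_\mu\otimes\I-\I\otimes Y_\mu .
\end{equation}
For $\mu=1,\dots,5$, we have $\|X_\mu\|\leq1$ and $\|Y_\mu\|\leq\sqrt2$.

Every vector has the form $v=(M\otimes\I)\Psi'$, and then $L_\mu v=([X_\mu,M]\otimes\I)\Psi'$. In particular, $L_\mu\Psi'=0$. In terms of the blocks of $M$, $\|v\|^2=\sum_{k,l}\varrho_l\|M_{kl}\|_2^2$. Let $f_l=\tr M_{ll}/d_l$, and let $v_0$ be the vector corresponding to $\bigoplus_lf_l\I_{d_l}$.

For $k\neq l$, cut $M_{kl}$ into pieces of size $2^k\times2^l$ and apply lemma~\ref{lemma3} to each piece, using $X_1$ and $X_2$. For $k=l$, apply (F6), using $X_3$ and $X_4$. The result is
\begin{equation}\label{eq:four}
\frac\gamma4\|v-v_0\|^2\leq\sum_{\mu=1}^4\|L_\mu v\|^2 .
\end{equation}
The fifth operator gives
\begin{equation}\label{eq:five}
\fl \|L_5v_0\|^2=\sum_{l<q}\varrho_l\min(d_l,d_{l+1})|f_{l+1}-f_l|^2\geq\sum_{l<q}\min(\pi_l,\pi_{l+1})|f_{l+1}-f_l|^2,
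\end{equation}
and $\|L_5v_0\|\leq\|L_5v\|+3\|v-v_0\|$. Combining~\eref{eq:four}, \eref{eq:five} and lemma~\ref{lemma2}, we obtain
\begin{equation}\label{eq:dist}
\mathrm{dist}(v,\mathbb{C}\Psi')^2=\|v-v_0\|^2+\Var_\pi f\leq cs^2\sum_{\mu=1}^5\|L_\mu v\|^2 .
\end{equation}

We now return to $\Psi=\psi\otimes\phi$. Extend $D$ by the identity on the auxiliary system, and put $\tilde X_\mu=D^{-1}X_\mu D$ and $\tilde L_\mu=\tilde X_\mu\otimes\I-\I\otimes Y_\mu$. By~\eref{eq:D}, the $\tilde L_\mu$ annihilate $\Psi$, and~\eref{eq:dist} holds for $\Psi$ and $\tilde L_\mu$ with $c$ replaced by $4c$. For a suitable $c$, the Hamiltonian
\begin{equation}
H_0=cs^2\sum_{\mu=1}^5\tilde L_\mu^\dag\tilde L_\mu
\end{equation}
therefore has the unique ground state $\Psi$ and gap at least $2$.

\subsubsection{Realization by Ising bonds}
The only part of $\tilde L_\mu^\dag\tilde L_\mu$ that crosses the cut is $-\tilde X_\mu^\dag\otimes Y_\mu-\tilde X_\mu\otimes Y_\mu^\dag$. It is a sum of two products of Hermitian operators of bounded norm. Thus
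\begin{equation}
H_0=H_A^0\otimes\I+\I\otimes H_B^0+\ell\sum_{\mu=1}^{10}a_\mu\otimes b_\mu,
\end{equation}
with Hermitian $a_\mu$, $b_\mu$ of norm at most $1$ and a positive integer $\ell\leq cs^2$. For $z\in\{\pm1\}^{10}$, let
\begin{equation}
E_z=2^{-10}\Big(\I+\frac{1}{10}\sum_\mu z_\mu a_\mu\Big)\geq0 .
\end{equation}
Then $\sum_zE_z=\I$ and $\sum_zz_\mu E_z=a_\mu/10$. Let $\ket{z}$ be the state of ten qubits with Pauli $Z$ eigenvalues $z_\mu$. The isometry
\begin{equation}
W_A=\sum_zE_z^{1/2}\otimes\ket{z}^{\otimes100\ell}
\end{equation}
appends $b=1000\ell$ qubits. For each $\mu$, $100\ell$ of them record $z_\mu$, and these satisfy $W_A^\dag Z_eW_A=a_\mu/10$. Define $W_B$ from the $b_\mu$ in the same way. The compression of~\eref{eq:ising} by $W_A\otimes W_B$ is then $\ell\sum_\mu a_\mu\otimes b_\mu$.

Take $H_A=W_AH_A^0W_A^\dag+\Gamma(\I-W_AW_A^\dag)$, and similarly $H_B$. The total Hamiltonian is a fixed matrix plus $\Gamma$ times a positive semidefinite matrix whose kernel is the range of $W_A\otimes W_B$. Its compression to this kernel is $H_0$. By degenerate perturbation theory, the eigenvalues that stay bounded as $\Gamma\to\infty$ converge to those of $H_0$, and the others tend to $+\infty$. The gap is thus at least $1$ for large $\Gamma$, and the ground state converges to $(W_A\otimes W_B)\Psi$. Hence $\cB\leq1000\ell\leq c(1+\tau^2)$, which completes the proof of proposition~\ref{prop3}.

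\section{Conclusion}
We determined the coupling across a cut that is needed to hold a pure state as a gapped ground state, when the two subsystem Hamiltonians are unrestricted. For non-lattice tensor powers and for random fermionic Gaussian states at fixed subsystem fraction and filling, the answer is $C/\kappa_*$ to leading order. The extensive capacity of Gaussian states and the bounded capacity of Haar states thus reflect a difference in the interaction needed to stabilize them. With local isometries, an auxiliary state and an arbitrarily small error allowed, the number of two-qubit bonds is determined for all states up to universal constants. The lower bounds apply to geometrically local Hamiltonians, but the constructions are not local within the subsystems. The optimal constant for two-qubit bonds, and the corresponding costs on a fixed lattice, are not settled here.

\appendix
\section{List of known results}
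\begin{itemize}
\item[(F1)] For a probability distribution on a finite set with at least two points and smallest mass $\alpha>0$, one has $\Ent(F^2)\leq c_\alpha\Var F$, where $c_\alpha=\ln(1/\alpha-1)/(1-2\alpha)$ and $c_{1/2}=2$~\cite[appendix]{DSC96}. The logarithmic mean is at least the geometric mean, so $c_\alpha\leq1/\sqrt{\alpha(1-\alpha)}$.

\item[(F2)] Under a product distribution, $\Ent(F^2)$ is at most the sum over coordinates of the expected entropy in that coordinate. If $\E[F^2]=1$, then $\E[F^2U]\leq\Ent(F^2)+\ln\E[\rme^U]$ for every real $U$. If $\varphi\in L^2(g)$ is locally absolutely continuous and $\int\varphi g=0$, then $\int\varphi^2g\leq\int(\varphi')^2g$. See~\cite[chapters 3 and 4]{BLM13}.

\item[(F3)] Let $Y$ be a centred sum of $m$ independent copies of a nonconstant variable of finite variance, and let $\sigma^2=\Var Y$. Then $\sigma\,\mathbb{P}(y\leq Y<y+\eta)=\eta g(y/\sigma)+o(1)$ as $m\to\infty$, uniformly for bounded $y/\sigma$. Here $\eta>0$ is arbitrary if the variable is non-lattice, and is its maximal span otherwise. These are the local limit theorems of Gnedenko and Stone~\cite[section 3.5]{Durrett19}.

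\item[(F4)] The indicator of a bounded interval lies between two continuous integrable functions whose Fourier transforms have compact support and whose integrals are arbitrarily close to the length of the interval~\cite{Vaaler85}.

\item[(F5)] Conjugate a projection of limiting relative rank $\nu\in(0,1)$ by a Haar unitary or Haar orthogonal matrix, and take a corner of limiting relative size $f\in(0,1)$. Its empirical eigenvalue distribution converges weakly in probability to a law with density $\sqrt{(y_+-y)(y-y_-)}/(2\pi fy(1-y))$ on $[y_-,y_+]$ and possible atoms at $0$ and $1$~\cite{Collins05,CS06}. For a Haar random vector in $\mathbb{C}^d\otimes\mathbb{C}^{d'}$ with $d'\geq d\to\infty$, one has $d\lambda_{\max}\leq4+o(1)$ with probability tending to one~\cite[chapter 6]{AS17}.

\item[(F6)] There is a universal $\gamma>0$ such that in every dimension $d$ some unitaries $U^{(d)}_1$, $U^{(d)}_2$ satisfy $\sum_{\mu}\|[U^{(d)}_\mu,M]\|_2^2\geq\gamma\|M-(\tr M/d)\I\|_2^2$ for all $M$. For large $d$, two independent Haar unitaries have this property with high probability~\cite{Hastings07b}. For the finitely many remaining $d$, one may take the clock and shift matrices.

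\item[(F7)] With $|M|=(M^\dag M)^{1/2}$, matrices of equal size satisfy $\||M|-|M'|\|_2\leq\sqrt2\,\|M-M'\|_2$~\cite{AY81}. The rectangular case follows by padding with zeros.
\end{itemize}

\section*{References}
\begin{thebibliography}{99}
\bibitem{YQ10} Yao H and Qi X-L 2010 Entanglement entropy and entanglement spectrum of the Kitaev model {\it Phys. Rev. Lett.} {\bf 105} 080501
\bibitem{Boer19} de Boer J, J\"arvel\"a J and Keski-Vakkuri E 2019 Aspects of capacity of entanglement {\it Phys. Rev. D} {\bf 99} 066012
\bibitem{Okuyama21} Okuyama K 2021 Capacity of entanglement in random pure state {\it Phys. Lett. B} {\bf 820} 136600
\bibitem{Wei23} Wei L 2023 Average capacity of quantum entanglement {\it J. Phys. A: Math. Theor.} {\bf 56} 015302
\bibitem{BNP21} Bhattacharjee B, Nandy P and Pathak T 2021 Eigenstate capacity and Page curve in fermionic Gaussian states {\it Phys. Rev. B} {\bf 104} 214306
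\bibitem{HW23} Huang Y and Wei L 2023 Entanglement capacity of fermionic Gaussian states {\it J. Phys. A: Math. Theor.} {\bf 56} 435201
\bibitem{HW03} Hayden P and Winter A 2003 Communication cost of entanglement transformations {\it Phys. Rev. A} {\bf 67} 012326
\bibitem{HL04} Harrow A W and Lo H-K 2004 A tight lower bound on the classical communication cost of entanglement dilution {\it IEEE Trans. Inf. Theory} {\bf 50} 319
\bibitem{KH13} Kumagai W and Hayashi M 2013 Entanglement concentration is irreversible {\it Phys. Rev. Lett.} {\bf 111} 130407
\bibitem{Hastings07} Hastings M B 2007 An area law for one-dimensional quantum systems {\it J. Stat. Mech.} P08024
\bibitem{OAI26} OpenAI 2026 A two-dimensional area law from a global spectral gap (preprint, github.com/openai/math)
\bibitem{AHL14} Aharonov D, Harrow A W, Landau Z, Nagaj D, Szegedy M and Vazirani U 2014 Local tests of global entanglement and a counterexample to the generalized area law {\it Proc. 55th IEEE FOCS} 246
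\bibitem{Kim25} Kim D {\it et al} 2025 Spectral small-incremental-entangling: breaking quasi-polynomial complexity barriers in long-range interacting systems (arXiv:2509.12014)
\bibitem{AHS22} Anshu A, Harrow A W and Soleimanifar M 2022 Entanglement spread area law in gapped ground states {\it Nat. Phys.} {\bf 18} 1362 (arXiv:2004.15009)
\bibitem{HNO04} Haselgrove H L, Nielsen M A and Osborne T J 2004 Entanglement, correlations, and the energy gap in many-body quantum systems {\it Phys. Rev. A} {\bf 69} 032303
\bibitem{KAAV17} Kuwahara T, Arad I, Amico L and Vedral V 2017 Local reversibility and entanglement structure of many-body ground states {\it Quantum Sci. Technol.} {\bf 2} 015005
\bibitem{BHK21} Bianchi E, Hackl L and Kieburg M 2021 Page curve for fermionic Gaussian states {\it Phys. Rev. B} {\bf 103} L241118
\bibitem{BDX04} Boyd S, Diaconis P and Xiao L 2004 Fastest mixing Markov chain on a graph {\it SIAM Rev.} {\bf 46} 667
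\bibitem{Henley04} Henley C L 2004 From classical to quantum dynamics at Rokhsar--Kivelson points {\it J. Phys.: Condens. Matter} {\bf 16} S891
\bibitem{AS94} Aida S and Stroock D 1994 Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities {\it Math. Res. Lett.} {\bf 1} 75
\bibitem{vDH03} van Dam W and Hayden P 2003 Universal entanglement transformations without communication {\it Phys. Rev. A} {\bf 67} 060302
\bibitem{Pisier14} Pisier G 2014 Quantum expanders and geometry of operator spaces {\it J. Eur. Math. Soc.} {\bf 16} 1183
\bibitem{DSC96} Diaconis P and Saloff-Coste L 1996 Logarithmic Sobolev inequalities for finite Markov chains {\it Ann. Appl. Probab.} {\bf 6} 695
\bibitem{BLM13} Boucheron S, Lugosi G and Massart P 2013 {\it Concentration Inequalities} (Oxford: Oxford University Press)
\bibitem{Durrett19} Durrett R 2019 {\it Probability: Theory and Examples} 5th edn (Cambridge: Cambridge University Press)
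\bibitem{Vaaler85} Vaaler J D 1985 Some extremal functions in Fourier analysis {\it Bull. Am. Math. Soc.} {\bf 12} 183
\bibitem{Collins05} Collins B 2005 Product of random projections, Jacobi ensembles and universality problems arising from free probability {\it Probab. Theory Relat. Fields} {\bf 133} 315
\bibitem{CS06} Collins B and \'Sniady P 2006 Integration with respect to the Haar measure on unitary, orthogonal and symplectic group {\it Commun. Math. Phys.} {\bf 264} 773
\bibitem{AS17} Aubrun G and Szarek S J 2017 {\it Alice and Bob Meet Banach} (Providence: American Mathematical Society)
\bibitem{Hastings07b} Hastings M B 2007 Random unitaries give quantum expanders {\it Phys. Rev. A} {\bf 76} 032315
\bibitem{AY81} Araki H and Yamagami S 1981 An inequality for Hilbert--Schmidt norm {\it Commun. Math. Phys.} {\bf 81} 89
\end{thebibliography}
\end{document}
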